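# Optimal Dubins Path on a Sphere with Free Terminal Orientation for Every Turning Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the shortest path from a given configuration to a given location on the unit sphere is determined for a forward-moving vehicle whose geodesic curvature lies in $[-U,U]$, so that its tight turns have radius $r=1/\sqrt{1+U^2}$. Earlier studies give lists of candidate paths for $r\le\frac12$ and for $r\le\frac{\sqrt3}{2}$. Here the problem is solved for every $r\in(0,1)$, and no candidates have to be compared. Explicit inequalities in the final location give the type of the optimal path, and its angles require solving at most one monotone scalar equation. The optimal path is unique, except when the final location is on the open half great circle behind the vehicle, where there are exactly two. Furthermore, for each $n\ge2$, all optimal paths have at most $n$ segments if and only if $r\le\cos\frac{\pi}{4n-2}$.

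## I. Introduction

A fixed-wing aircraft can neither stop nor turn arbitrarily fast, and is therefore often modeled as a Dubins vehicle, which moves forward at unit speed with bounded curvature. Dubins [1] showed that a shortest planar path between two configurations needs at most three segments. The planar problem in which only the final location is prescribed was treated in [2].

On the unit sphere, shortest paths consist of great circular arcs $G$ and tight turns $C\in\{L,R\}$ of radius $r$. For a prescribed final configuration, candidate paths were obtained for $r=1/\sqrt2$ in [3], for $r\le 1/2$ in [4], and for $r\le\sqrt3/2$ in [5]. An analytic solver for $r\le1/2$ is given in [6].

The spherical problem with free terminal orientation was posed by Kumar, Darbha, Manyam, Tran and Casbeer [7]. They showed that for $r\le1/2$ the optimal path is of type $CG$ or $CC$, possibly degenerate. Kumar, Darbha, Manyam and Casbeer [8] extended this to $r\le\sqrt3/2$, with seven candidates, and observed that their constructions fail for larger $r$.

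The same dynamics appear in the time-optimal control of a spin. Boscain and Chitour [9] and Boscain and Mason [10] studied the projected system on a sphere through its switching curves, and this viewpoint is borrowed here. Their trajectories start on the axis of the drift. The present problem leads to trajectories starting on the axis of the control, and hence to a different synthesis. Bounds on the number of switchings for such systems are also given in [11].

The surveyed studies leave the range $r>\sqrt3/2$ open, and for smaller $r$ they stop at a list of candidates. The contributions of this paper, valid for all $r\in(0,1)$, are as follows.

1. The optimal path is identified explicitly for every final location.
2. The final locations with more than one optimal path are determined.
3. The largest number of segments of an optimal path is shown to be exactly $\left\lceil\frac{\pi}{4\arccos r}+\frac12\right\rceil$. Thus $\sqrt3/2$ is the first of an infinite sequence of sharp thresholds.

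## II. Problem Formulation

The model of [4], [7] is used. Let $\mathbf R=[\mathbf X,\mathbf T,\mathbf N]\in SO(3)$ collect the position, the heading and $\mathbf N=\mathbf X\times\mathbf T$. The length $\Lambda$ is to be minimized over measurable $u_g:[0,\Lambda]\to[-U,U]$, subject to

$$
\frac{d\mathbf X}{ds}=\mathbf T,\qquad \frac{d\mathbf T}{ds}=-\mathbf X+u_g\mathbf N,\qquad \frac{d\mathbf N}{ds}=-u_g\mathbf T,
$$

with $\mathbf R(0)=I$ and $\mathbf X(\Lambda)=\mathbf X_f$. The values $u_g=U,-U,0$ give $L$, $R$ and $G$ segments, and a subscript denotes the angle of a segment. Put $\varepsilon=\arctan U\in(0,\pi/2)$, so that $r=\cos\varepsilon$.

Let $t=\Lambda-s$ be the remaining length and $u(t)=u_g(\Lambda-t)$. The final location as seen from the vehicle, $p(t)=(x,y,z)=\mathbf R(\Lambda-t)^T\mathbf X_f$, satisfies

$$
\dot p=(u,0,1)\times p=(-y,\;x-uz,\;uy),\qquad p(0)=e_1=(1,0,0), \tag{1}
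$$

and $p(\Lambda)=\mathbf X_f$. Conversely, a solution of (1) ending at $\mathbf X_f$ gives a feasible path, because $\mathbf R(s)p(\Lambda-s)$ is constant. A solution of (1) will be called a *trajectory*. Its arcs correspond to the segments of the *path* in reverse order.

An invariant system on a compact connected Lie group is controllable when its vector fields generate the Lie algebra [12], as they do here. Filippov's theorem [13] then gives an optimal trajectory to every point $p$. Its duration is denoted by $V(p)$. An optimal trajectory never visits a point twice, and each of its initial pieces is optimal. The *mirror symmetry* $(z,u)\mapsto(-z,-u)$ preserves (1) and exchanges $L$ and $R$.

The following lemma collects the consequences of Pontryagin's Minimum Principle (PMP). It is essentially contained in [7], [8], and a proof is included for completeness.

**Lemma 1.** *Every optimal control for (1) has one of the following forms.*

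*(a) $u=0$ on $(0,\ell)$, and $u\equiv U$ or $u\equiv-U$ on $(\ell,\Lambda)$, where $\Lambda=\ell+r\alpha$, $\ell\ge0$ and $0\le\alpha<2\pi$.*

*(b) $u$ alternates between the values $\pm U$ and switches exactly at $r\theta,2r\theta,\dots,kr\theta$, where $\Lambda=r(k\theta+\alpha)$, $k\ge1$, $\pi\le\theta<2\pi$ and $0<\alpha\le\theta$.*

*Proof.* PMP [13] gives a constant $e\ge0$ and a nonzero adjoint vector $\lambda(t)$ tangent to the sphere at $p(t)$. The vector $\psi=p\times\lambda$ satisfies

$$
\dot\psi=(-\psi_2,\;\psi_1-u\psi_3,\;u\psi_2),\qquad H=e+\psi_3-U|\psi_1|\equiv0,
$$

and $u=-U\operatorname{sgn}\psi_1$ wherever $\psi_1\ne0$. Since $p(0)=e_1$, $\psi_1(0)=0$.

As $\|\psi\|$ is a nonzero constant, $|\dot\psi_1|$ has the same value $h=\sqrt{\|\psi\|^2-e^2}$ at all zeros of $\psi_1$. On a component of $\{\psi_1\ne0\}$ with left end $t_*$, the function $f=|\psi_1|$ satisfies $\ddot f+f/r^2=eU$. Hence

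$$
f(t_*+r\phi)=2r\sin\tfrac\phi2\left(eUr\sin\tfrac\phi2+h\cos\tfrac\phi2\right).
$$

Suppose $h>0$. All zeros of $\psi_1$ are then simple, and consecutive zeros are $r\theta$ apart, where $\theta\in[\pi,2\pi)$ is the first positive zero of the right-hand side. This gives (b), or (a) with $\ell=0$. Note that $\theta=\pi$ corresponds to the abnormal case $e=0$.

Suppose $h=0$, so that $e>0$. Then $f$ returns to zero only after a full turn, which would revisit a point. Hence $\psi_1$ vanishes on some $[0,\ell]$ and nowhere afterwards. On $[0,\ell]$, $\psi_2\equiv0$ and $0=\dot\psi_2=eu$. This gives (a). ∎

To describe the turns, define for each integer $i$ the positively oriented orthonormal frame

$$
a_i=((-1)^i\sin\varepsilon,\,0,\,\cos\varepsilon),\quad b_i=((-1)^i\cos\varepsilon,\,0,\,-\sin\varepsilon),\quad c_i=(0,\,(-1)^i,\,0).
$$

If $p=\cos\sigma\,a_i+\sin\sigma\,(\cos\phi\,b_i+\sin\phi\,c_i)$ with $\sigma\in[0,\pi]$, then $\sigma$ and $\phi$ are called the *radius* and the *phase* of $p$ about $a_i$. In these coordinates,

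$$
(-1)^ix=\sin\varepsilon\cos\sigma+\cos\varepsilon\sin\sigma\cos\phi,\qquad (-1)^iy=\sin\sigma\sin\phi, \tag{2}
$$

$$
p\cdot a_{i-1}=\cos2\varepsilon\cos\sigma-\sin2\varepsilon\sin\sigma\cos\phi, \tag{3}
$$

$$
\xi_i(p):=\frac zU+(-1)^ix=\frac{\cos\sigma}{\sin\varepsilon}. \tag{4}
$$

Applying $u=(-1)^iU$ for time $r\alpha$ gives the rotation $P_i(\alpha)$ about $a_i$, which preserves the radius and adds $\alpha$ to the phase. In particular,

$$
P_0(\alpha)e_1=\big(1-r^2(1-\cos\alpha),\;r\sin\alpha,\;Ur^2(1-\cos\alpha)\big). \tag{5}
$$

## III. Characterizing the Optimal Path

The solution is described by a chain of spherical discs. Define

$$
\rho_i=\frac\pi2-(2i+1)\varepsilon\quad(i\ge-1),\qquad K=\min\{i:\rho_i\le0\}=\left\lceil\frac{\pi}{4\varepsilon}-\frac12\right\rceil\ge1 .
$$

For $i\ge0$, let $\Delta_i$ be the set of points at spherical distance less than $\rho_i$ from $a_i$. Consecutive centers are $2\varepsilon$ apart, so

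$$
\Delta_0\supset\Delta_1\supset\dots\supset\Delta_{K-1}\neq\emptyset=\Delta_K .
$$

The disc $\Delta_0=\{\xi_0>1\}\subset\{z>0\}$ is the inside of the initial left turning circle.

The Dirichlet kernel $D_k(\delta)=1+2\sum_{m=1}^k\cos m\delta$ will also be needed. For $k\ge1$, it decreases strictly on $[0,\pi/k]$ to $D_k(\pi/k)=-1$. Further,

$$
D_k(\delta)=\frac{\sin(k+\frac12)\delta}{\sin\frac\delta2}=\sin k\delta\,\cot\tfrac\delta2+\cos k\delta=\sin(k+1)\delta\,\cot\tfrac\delta2-\cos(k+1)\delta. \tag{6}
$$

This section is devoted to the proof of the following theorem.

**Theorem 2.** *Let $r\in(0,1)$ and $\mathbf X_f=(x,y,z)$ with $z\ge0$. (For $z<0$, replace $z$ by $-z$ and exchange $L$ and $R$.)*

*(i) If $\mathbf X_f\notin\Delta_0$, then $L_\alpha G_\ell$ is optimal, where $\ell=\arccos\xi_0(\mathbf X_f)$ and $\alpha\in[0,2\pi)$ is the unique angle with $P_0(\alpha)(\cos\ell,\sin\ell,0)=\mathbf X_f$.*

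*(ii) Let $\mathbf X_f\in\Delta_{j-1}\setminus\Delta_j$ with $1\le j\le K$, and let $d=\arccos((-1)^{j+1}x)$. Set $k=j+1$ if*

$$
(-1)^{j+1}y>0\quad\text{and}\quad z>U\sin d\,\cot\frac{d}{2j+2}, \tag{7}
$$

*and $k=j$ otherwise. Then the optimal path is $C_\alpha C_\theta\cdots C_\theta$, with $k+1$ alternating turns of which the last is $L$. Its length is $r(k\theta+\alpha)$. The angles are determined uniquely, one after another, by*

$$
D_k(\delta)=\xi_k(\mathbf X_f),\qquad r\sin\tfrac\theta2=\cos\tfrac\delta2,\qquad P_k(\alpha)q_k=\mathbf X_f, \tag{8}
$$

*where $\delta\in(0,\pi/k)$, $\theta\in[\pi,2\pi)$, $\alpha\in(0,\theta]$ and $q_k=P_{k-1}(\theta)\cdots P_0(\theta)e_1$.*

*(iii) The optimal path is unique unless $z=0$ and $y<0$. In that case there are exactly two, $L_\alpha G_\ell$ and $R_\alpha G_\ell$.*

*(iv) Over all final locations, the largest number of segments of an optimal path is $K+1$. Hence, for $n\ge2$, all optimal paths have at most $n$ segments if and only if $r\le\cos\frac\pi{4n-2}$.*

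The proof derives necessary conditions strong enough that the endpoint of an optimal trajectory determines the whole trajectory, up to the mirror symmetry. Since an optimal trajectory exists, it is then identified.

### A. Reduction to a hemisphere

**Lemma 3.** *On an optimal trajectory, $z(t)\ne0$ for $t_0<t<\Lambda$, where $t_0=\ell$ for form (a) and $t_0=0$ for form (b).*

*Proof.* A standard symmetry argument is used. Suppose $z(t_1)=0$ with $t_0<t_1<\Lambda$. Mirroring the trajectory on $[0,t_1]$ alone gives another optimal trajectory, which must also obey Lemma 1.

For form (a) with $\ell>0$, the new control takes all three values $0,U,-U$, which is impossible. For form (a) with $\ell=0$, (5) already shows that $z(t_1)\ne0$.

For form (b), (5) gives $t_1>r\theta$. The new control therefore still switches first at $r\theta$, and by Lemma 1 it has the same switching times as the old one. However, the mirroring either adds or removes a switch at $t_1$, which is a contradiction. ∎

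A trajectory will be called *upper* if $z\ge0$ along it. By Lemma 3, every optimal trajectory is upper or is the mirror image of an upper one.

### B. Candidate paths of type $CG$

The bound $\ell\le\pi$ in the next lemma was obtained by a different argument in [8].

**Lemma 4.** *An upper optimal trajectory of form (a) ends outside $\Delta_0$, and its path is the one in Theorem 2(i).*

*Proof.* Suppose $\ell>\pi$. There is a smooth $g$ with compact support in $(0,\ell)$ and $\int(g'^2-g^2)<0$. By the second variation of length, displacing the $G$ segment normally by a small multiple of $g$ shortens it. This preserves its end configurations and the curvature bound. Hence $\ell\le\pi$.

Suppose $\ell=\pi$ and $\alpha>0$. The flow of $u=0$ for time $\pi$ is $S=\operatorname{diag}(-1,-1,1)$, and $P_i(\alpha)S=SP_{i+1}(\alpha)$. The same point is thus reached at the same time by a control equal to $\pm U$ first and $0$ afterwards. This contradicts Lemma 1.

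Therefore $\alpha>0$ implies $\ell<\pi$. The turn must then have $u=U$. For $\ell>0$ this follows from $\dot z(\ell^+)=u\sin\ell$, and for $\ell=0$ from (5).

Hence $\mathbf X_f=P_0(\alpha)(\cos\ell,\sin\ell,0)$ and $\xi_0(\mathbf X_f)=\cos\ell\le1$. The angle $\alpha$ is unique because $(\cos\ell,\sin\ell,0)\ne\pm a_0$. ∎

### C. Candidate paths of type $CC\cdots C$

By (5), an upper trajectory of form (b) starts with $u=U$. Number its arcs $i=0,\dots,k$. Arc $i$ starts at time $ir\theta$ from $q_i=P_{i-1}(\theta)\cdots P_0(\theta)e_1$, and lies on a circle $O_i$ about $a_i$ whose radius is denoted by $\sigma_i$.

Define $\delta\in[2\varepsilon,\pi)$ and $\eta\in[0,\pi/2)$ by

$$
\cos\tfrac\delta2=r\sin\tfrac\theta2,\qquad\cos\eta=U\cot\tfrac\delta2 .
$$

The map $\theta\mapsto\delta$ is an increasing bijection from $[\pi,2\pi)$ to $[2\varepsilon,\pi)$. It is shown in the Appendix that, for all $i\ge0$,

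$$
q_i=\big((-1)^i\cos i\delta,\;(-1)^i\sin i\delta\sin\eta,\;\sin i\delta\cos\eta\big),\qquad \xi_i(q_i)=D_i(\delta). \tag{9}
$$

**Lemma 5.** *On an upper optimal trajectory of form (b), $k\delta<\pi$. Further, $\sigma_0=\rho_0$, and for $1\le i\le k$,*

$$
(-1)^iy(q_i)\ge0,\qquad|\rho_i|\le\sigma_i<\rho_{-1},
$$

*with $\sigma_i=|\rho_i|$ only if $\theta=\pi$.*

*Proof.* By Lemma 3 and (9), $\sin i\delta>0$ for $i=1,\dots,k$. This gives the sign of $y(q_i)$ and, since $0<\delta<\pi$, it gives $k\delta<\pi$.

Thus $2\varepsilon\le\delta<\pi/i$, and so $-1<D_i(\delta)\le D_i(2\varepsilon)$, with equality only if $\delta=2\varepsilon$. Multiplying by $\sin\varepsilon$ and using (4), (6) and (9) gives

$$
\cos\rho_{-1}<\cos\sigma_i\le\cos\rho_i .
$$

Finally, $2i\varepsilon<\pi$ implies $|\rho_i|<\pi$, so the bounds on $\sigma_i$ follow. ∎

The abnormal trajectory $\theta=\pi$ will serve as a barrier for all the others. For this trajectory, (9) becomes

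$$
q_i^*=((-1)^i\cos2i\varepsilon,\,0,\,\sin2i\varepsilon)=\cos\rho_i\,a_i+\sin\rho_i\,b_i .
$$

For $0\le i<K$, its arc $i$ is therefore the semicircle $\Gamma_i=\{p\in\partial\Delta_i:(-1)^iy\ge0\}$. These semicircles form an inward spiral, and

$$
V\le(i+1)\pi r\quad\text{on }\Gamma_i,\qquad0\le i<K. \tag{10}
$$

The next lemma shows that the spiral cannot be continued optimally. The case $K=1$ is Lemma 7 of [8].

**Lemma 6.** *A trajectory of form (b) with $\theta=\pi$ and $k\ge K$ is not optimal.*

*Proof.* By the mirror symmetry, assume that it starts with $u=U$. It suffices to show that, for small $\alpha>0$, the point $v=P_K(\alpha)q_K^*$ can be reached in time less than $K\pi r+r\alpha$. If $\rho_K=0$, then $v=q_K^*$ and this is clear.

Otherwise, put $\tau=-\rho_K\in(0,2\varepsilon)$ and $\rho=\rho_{K-1}=2\varepsilon-\tau$. About $a_K$, the point $v$ has radius $\tau$ and phase $\pi+\alpha$. By (3), its radius $\sigma$ about $a_{K-1}$ satisfies

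$$
\cos\sigma=\cos\rho-\sin2\varepsilon\sin\tau\,(1-\cos\alpha),
$$

so $\sigma=\rho+O(\alpha^2)$. Its phase about $a_{K-1}$ tends to $\pi$ as $\alpha\to0$, and is less than $\pi$ by (2).

An alternate trajectory is constructed as follows. Follow the spiral to $q_{K-1}^*$ and apply $u=0$ for a time $\ell$. The point reached is

$$
w=\big((-1)^{K-1}\sin(\rho+\varepsilon)\cos\ell,\;(-1)^{K-1}\sin(\rho+\varepsilon)\sin\ell,\;\cos(\rho+\varepsilon)\big),
$$

where $0<\rho+\varepsilon\le\pi/2$. Since

$$
w\cdot a_{K-1}=\cos\rho-\sin\varepsilon\sin(\rho+\varepsilon)(1-\cos\ell),
$$

there is a positive $\ell=O(\alpha)$ for which $w$ also has radius $\sigma$ about $a_{K-1}$. The phase $\phi$ of $w$ is small and satisfies $\sin\sigma\sin\phi=\sin(\rho+\varepsilon)\sin\ell$. Hence

$$
r\phi=\frac{\cos\varepsilon\sin(\rho+\varepsilon)}{\sin\rho}\,\ell+O(\alpha^2)\ge\ell-O(\alpha^2),
$$

because $\cos\varepsilon\sin(\rho+\varepsilon)-\sin\rho=\sin\varepsilon\cos(\rho+\varepsilon)\ge0$.

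A turn about $a_{K-1}$ of angle less than $\pi-\phi$ now leads from $w$ to $v$. The total time is at most

$$
(K-1)\pi r+\ell+r(\pi-\phi)\le K\pi r+O(\alpha^2),
$$

which is less than $K\pi r+r\alpha$ for small $\alpha$. ∎

It is now shown that once arc $i$ of an optimal trajectory has entered $\Delta_{i-1}$, it cannot leave. Write $\alpha_i$ for the angle of arc $i$, so that $\alpha_i=\theta$ for $i<k$ and $\alpha_k=\alpha$.

**Lemma 7.** *On an upper optimal trajectory of form (b), $k\le K$, and the following hold for $1\le i\le k$.*

*(A) $0<\sigma_i<\rho_{i-2}$.*

*(B) The phase $\phi_i$ of $q_i$ about $a_i$ lies in $[0,\pi)$. There is a unique $\mu_i\in[\phi_i,\pi)$ such that the point of $O_i$ with phase $\mu_i$ is on $\partial\Delta_{i-1}$. The points of $O_i$ in $\Delta_{i-1}$ are exactly those with phase in $(\mu_i,2\pi-\mu_i)$.*

*(C) $\phi_i+\alpha_i<2\pi-\mu_i$.*

*Proof.* Lemma 5 gives $\sigma_1<\rho_{-1}$. Assume inductively that $\sigma_i<\rho_{i-2}$. By Lemma 5,

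$$
|\rho_{i-1}-2\varepsilon|=|\rho_i|\le\sigma_i<\rho_{i-1}+2\varepsilon .
$$

This forces $\rho_{i-1}>0$, that is, $i\le K$.

If $\sigma_i=-\rho_i$, then $\rho_i\le0$, so $i=K$, and $\theta=\pi$ by Lemma 5. Lemma 6 excludes this. Hence $\sigma_i>-\rho_i=2\varepsilon-\rho_{i-1}$. Together with $\sigma_i\ge\rho_i$, this gives $\sigma_i>0$ and proves (A). It also gives

$$
|\sigma_i-2\varepsilon|<\rho_{i-1}.
$$

By (3), the distance from $a_{i-1}$ along $O_i$ is symmetric about phase $\pi$, and decreases strictly on $[0,\pi]$ to $|\sigma_i-2\varepsilon|$. The point of phase $\pi$ is therefore in $\Delta_{i-1}$. On the other hand, $q_i\notin\Delta_{i-1}$, since $q_i\in O_{i-1}$ and $\sigma_{i-1}\ge\rho_{i-1}$. Moreover, $\phi_i\in[0,\pi]$ by (2) and Lemma 5. This proves (B).

By (2), the point of $O_i$ with phase $2\pi-\mu_i$ lies on $\Gamma_{i-1}$. Arc $i$ could reach it only at a time greater than $ir\theta\ge i\pi r$. By (10), that initial piece of the trajectory would not be optimal. This proves (C).

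If $i<k$, then $q_{i+1}$ has phase $\phi_i+\theta\in[\pi,2\pi-\mu_i)$ on $O_i$, so $q_{i+1}\in\Delta_{i-1}$. Since $a_{i+1}=a_{i-1}$, it follows that $\sigma_{i+1}<\rho_{i-1}$. This completes the induction. ∎

### D. Selecting the optimal path

**Lemma 8.** *An upper optimal trajectory of form (b) ends in $\Delta_0$, and its number of switches $k$ is the one given in Theorem 2(ii).*

*Proof.* The endpoint $\mathbf X_f=(x,y,z)$ has phase $\phi=\phi_k+\alpha\in(\phi_k,2\pi-\mu_k)$ on $O_k$, and $\xi_k(\mathbf X_f)=D_k(\delta)$. Since $\sigma_k\ge\rho_k$, it is not in $\Delta_k$. Three cases arise.

*Case 1: $\phi\le\mu_k$.* Then $\phi_k<\mu_k$. As $q_1\in\partial\Delta_0$ gives $\phi_1=\mu_1$, it follows that $k\ge2$. By Lemma 7(A) and (B), $\mathbf X_f\in\Delta_{k-2}\setminus\Delta_{k-1}$, so $j=k-1$. It must be shown that (7) holds.

Since $0\le\phi_k<\phi<\pi$, (2) and (9) give $(-1)^ky>0$ and $\cos d=(-1)^kx<\cos k\delta$. Thus $\delta<d/k\le\pi/k$, and by (6),

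$$
\frac zU+\cos d=D_k(\delta)>D_k(d/k)=\sin d\,\cot\frac d{2k}+\cos d .
$$

Hence (7) holds.

*Case 2: $\mu_k<\phi\le\pi$.* Here $\mathbf X_f\in\Delta_{k-1}\setminus\Delta_k$, so $j=k$. By (2), $(-1)^{k+1}y\le0$, and (7) fails, as required.

*Case 3: $\pi<\phi<2\pi-\mu_k$.* Again $j=k$, and it must be shown that (7) fails. Now $\cos d=(-1)^{k+1}x$, with $0<d<\pi$ because $y\ne0$. It is claimed that $d\le(k+1)\delta$.

The claim is immediate if $(k+1)\delta\ge\pi$. Otherwise, consider the point $q_{k+1}=P_k(\theta)q_k$, which has phase $\phi_k+\theta\in[\phi,3\pi)$ on $O_k$. By (9), $(-1)^ky(q_{k+1})\le0$. By (2), it follows that $\pi<\phi\le\phi_k+\theta\le2\pi$. Hence $\cos\phi\le\cos(\phi_k+\theta)$, and (2) and (9) yield $\cos d\ge\cos(k+1)\delta$. This proves the claim.

Therefore $d/(k+1)\le\delta<\pi/k$, and by (6),

$$
\frac zU-\cos d=D_k(\delta)\le D_k\!\left(\frac d{k+1}\right)=\sin d\,\cot\frac d{2k+2}-\cos d .
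$$

Hence (7) fails. ∎

*Proof of Theorem 2.* Since $z\ge0$, Lemma 3 shows that an upper optimal trajectory to $\mathbf X_f$ exists. Consider any such trajectory.

If $\mathbf X_f\notin\Delta_0$, it has form (a) by Lemma 8, and Lemma 4 gives (i).

If $\mathbf X_f\in\Delta_0$, it has form (b) by Lemma 4, and Lemma 8 determines $k$. Its parameters satisfy (8) by (9), and $\delta<\pi/k$ by Lemma 5. The strict monotonicity of $D_k$ determines $\delta$, and hence $\theta$. The angle $\alpha$ is determined because $0<\sigma_k<\pi$. This gives (ii).

In both cases, the upper optimal trajectory is unique. For $z>0$, every optimal trajectory is upper. For $z=0$, case (i) applies with $\cos\ell=x$, and the only other possible optimal trajectory is the mirror image. The two coincide exactly when $\alpha=0$, that is, when $y\ge0$. This gives (iii).

By Lemmas 4 and 7, no optimal path has more than $K+1$ segments. Every point of the nonempty disc $\Delta_{K-1}$ has $j=K$, and so its optimal path has $K+1$ segments. Finally, $K+1\le n$ is equivalent to $\rho_{n-1}\le0$, that is, to $\varepsilon\ge\pi/(4n-2)$. This gives (iv). ∎

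## IV. Results and Conclusions

For $r\le\sqrt3/2$, $K=1$, and Theorem 2 reduces the lists of [7], [8] to one path. A location with $z>0$ is reached optimally by $RL$ if it is inside the left turning circle, and by a possibly degenerate $LG$ otherwise. In general, the first equation in (8) is a polynomial equation of degree $k$ in $\cos\delta$. It is therefore solvable by radicals whenever $K\le4$, that is, for $r\le\cos\frac\pi{18}\approx0.985$.

As an illustration beyond the earlier range, let $U=1/3$, so that $r=3/\sqrt{10}\approx0.949$ and $K=2$. Here $\Delta_0=\{3z+x>1\}$ and $\Delta_1=\{3z-x>13/5\}$. For final locations with $x=0$ and $z>0$, Theorem 2 gives the following types.

| Optimal type | $y>0$ | $y\le0$ |
|---|---|---|
| $LG$ or $L$ | $z\le\frac13$ | $z\le\frac13$ |
| $RL$ | $\frac13<z\le\frac{1+\sqrt2}3$ | $\frac13<z\le\frac{13}{15}$ |
| $LRL$ | $z>\frac{1+\sqrt2}3$ | $z>\frac{13}{15}$ |

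For $\mathbf X_f=(0,0,1)$, (8) gives $\cos\delta=(\sqrt{17}-1)/4$. The optimal path is $L_\alpha R_\theta L_\theta$ with $\alpha\approx1.298$ and $\theta\approx3.349$, and its length is approximately $7.585$.

Three further consequences of Theorem 2 are noted.

*Feedback law.* Applying the theorem to $\mathbf R(s)^T\mathbf X_f$ gives the optimal control without solving any equation. When the third coordinate of this vector is positive, $u_g=(-1)^kU$, with $k=0$ outside $\Delta_0$. A negative third coordinate is handled by the mirror symmetry.

*Abnormal paths.* Let $1\le i<K$. A point of $\Gamma_i\setminus\{q_i^*\}$ lies in $\Delta_{i-1}\setminus\Delta_i$ and violates (7), so $k=i$ and $\delta=2\varepsilon$. Together with Lemma 6, this shows that an alternating path $C_\alpha C_\pi\cdots C_\pi$ with $0<\alpha\le\pi$ and at least two segments is optimal if and only if it has at most $K$ segments. Such optimal paths thus exist exactly when $r>\sqrt3/2$.

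*Discontinuity of the length.* For $0\le i<K$, $V<(i+1)\pi r$ on $\Gamma_i\setminus\{q_{i+1}^*\}$, whereas $V>(i+1)\pi r$ throughout $\Delta_i$. Hence $V$ is discontinuous at every point of the spiral, except possibly at its end $q_K^*$.

In conclusion, the spherical Dubins problem with free terminal orientation has been solved for every symmetric curvature bound. The solution gives the optimal path to each location, the locations where it is not unique, and the sharp thresholds for the number of segments. Lemma 3 relies on the mirror symmetry, and so unequal left and right curvature bounds remain a topic for future work.

## Appendix

### A. Derivation of the switching points

Let $S=\operatorname{diag}(-1,-1,1)$ and $M=SP_0(\theta)$. Since $P_i(\theta)=S^iP_0(\theta)S^i$, induction gives $q_i=S^iM^ie_1$.

By the definition of $\delta$, $r^2(1-\cos\theta)=2\cos^2\frac\delta2$. By (5), the first coordinate of $P_0(\pm\theta)e_1$ is therefore $-\cos\delta$, and the third is $2U\cos^2\frac\delta2=\sin\delta\cos\eta$. As this is a unit vector and $\sin\theta\le0$,

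$$
P_0(\pm\theta)e_1=(-\cos\delta,\;\mp\sin\delta\sin\eta,\;\sin\delta\cos\eta).
$$

Put $\nu=(0,\sin\eta,\cos\eta)$. Then

$$
Me_1=\cos\delta\,e_1+\sin\delta\,\nu,\qquad M^{-1}e_1=-P_0(-\theta)e_1=\cos\delta\,e_1-\sin\delta\,\nu .
$$

Adding these equations and applying $M^i$ gives

$$
M^{i+1}e_1+M^{i-1}e_1=2\cos\delta\,M^ie_1 .
$$

By induction, $M^ie_1=\cos i\delta\,e_1+\sin i\delta\,\nu$, which is the first formula in (9). Finally, by (4) and (6),

$$
\xi_i(q_i)=\frac{\sin i\delta\cos\eta}{U}+\cos i\delta=\sin i\delta\,\cot\tfrac\delta2+\cos i\delta=D_i(\delta).
$$
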